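# ON THE SIZE OF THE BLOCKS NEEDED FOR CONSISTENT ESTIMATION IN FAMILIES OF FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\mathfrak D$ be a family of probability measures on a measurable space $(\mathfrak X,\mathfrak A)$. Let $X_1,X_2,\dots$ be independent observations with common law $P\in\mathfrak D$, and put $v(P,Q)=\sup_A|P(A)-Q(A)|$.

Let $\mathcal U_n$ be the coarsest uniform structure on $\mathfrak D$ for which the maps $P\to\int f\,dP^n$, with $f$ bounded and measurable, are uniformly continuous. Let $\mathcal U$ be the structure generated by all the $\mathcal U_n$. Denote by $\Delta_n$, $\Delta$ and $\Delta(\mathfrak N)$ the sets of functions from $\mathfrak D$ to $[0,1]$ which are uniformly continuous for $\mathcal U_n$, $\mathcal U$ and $v$ respectively. Then $\Delta_n\subset\Delta\subset\Delta(\mathfrak N)$. By the theorem of Le Cam and Schwartz [1], a function $\varphi$ has uniformly consistent estimates exactly when it belongs to $\Delta$.

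The estimates of [1] cut the sample into blocks whose size grows with the accuracy required. It is shown there that blocks of one observation suffice under a compactness condition, which already fails for the family of normal laws. We ask whether the size of the blocks can be held fixed when $\mathfrak D$ is merely of finite dimension.

To make this precise, let $Z_1,\dots,Z_S$ be disjoint blocks of $n$ observations. An *estimate of degree $n$* is a statistic

$$T=t[f(Z_1),\dots,f(Z_S)],\tag{1}$$

where $f$ is a measurable map from $\mathfrak X^n$ to a finite set. It is *randomized* if $f$ also depends measurably on an auxiliary random variable, independent of the observations and common to all the blocks. The finite set, the integer $S$ and the function $t$ are not random. We say that $\varphi$ is *uniformly estimable* by estimates of a given kind if, for each $\eta>0$, one of them satisfies $\Pr[|T-\varphi(P)|>\eta]\le\eta$ for all $P\in\mathfrak D$.

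Without randomization, uniform estimability with degree $n$ is equivalent to $\varphi\in\Delta_n$. Indeed, the expectation of (1) is a polynomial in the probabilities $P^n[f=j]$. Conversely, a function in $\Delta_n$ is determined to any accuracy by an approximate knowledge of the law of some $f$ with finitely many values.

We say that $\mathfrak D$ has *dimension at most $d$* if one can choose measurable sets $Y_{PQ}$ with

$$P(Y_{PQ})-Q(Y_{PQ})=v(P,Q),\qquad P,Q\in\mathfrak D,\tag{2}$$

so that the class of these sets shatters no set of $d+1$ points. An exponential family with $k$ parameters has dimension at most $k+1$.

A family on the line has *at most $J$ changes of sign* if, for each pair $P,Q$, the line can be cut into $J+1$ or fewer intervals on each of which the measure $P-Q$ has one sign. This is the condition of Hoeffding and Wolfowitz [2], used in [1], with no exceptional set allowed. It implies that the dimension is at most $J+1$.

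The answer to our question has two parts.

(a) Without randomization it is negative. There is a family with at most eight changes of sign on which no $\mathcal U_n$ coincides with $\mathcal U$ (Section 2).

(b) With randomization it is affirmative. If $\mathfrak D$ is separable for $v$ and has dimension at most $d$, every function in $\Delta$ is uniformly estimable by randomized estimates of degree $64d$. Degree $d-1$ does not always suffice (Section 4).

The second part rests on a result of Section 3. Under the same assumptions, fewer than $32d$ observations allow one to guess $P$ within any prescribed $\epsilon$, with a probability bounded below in terms of $d$ and $\epsilon$ alone.

**2. A family with eight changes of sign.**

THEOREM 1. *There is a countable family $\mathfrak D$ of distributions on the integers, with at most eight changes of sign, on which the function $\varphi(P)=\sup_xP\{x\}$ belongs to $\Delta$ but to none of the $\Delta_n$.*

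The distributions will be carried by paths in a graph. In a rooted tree write $a<b$ if $a$ is a proper ancestor of $b$. The *chain* of a node consists of that node and its ancestors. Two edges $ac$ and $be$ of a graph on the nodes *cross* if $a<b<c<e$. The first lemma is a form of Burling's construction [3].

LEMMA 1. *For every $r$ there are a finite rooted tree and a graph $G_r$ on its nodes such that*

(a) *each edge joins a node to one of its proper ancestors;*

(b) *the graph induced on any chain has no cycle and no crossing edges;*

(c) *every proper coloring of $G_r$ uses at least $r$ colors.*

PROOF. We construct $G_r$ together with a list of *marks* $(\ell,B)$. Here $B$ is a subset of the chain of $\ell$. In the graph induced on that chain, the nodes of $B$ lie in different components, and none lies strictly between the ends of an edge. We require that every proper coloring use at least $r$ colors on the set $B$ of some mark.

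For $r=1$ take one node $\ell$ and the mark $(\ell,\{\ell\})$. Given $G_r$, attach below $\ell$ a new copy of $G_r$ and its tree, for each mark $(\ell,B)$. For each mark $(\ell',B')$ of that copy, add a child $u$ of $\ell'$ and join it to all nodes of $B'$. The marks of $G_{r+1}$ are the pairs $(\ell',B\cup B')$ and $(u,B\cup\{u\})$.

The two properties of $B'$ prevent the new edges from creating a cycle or a crossing in a chain. The new marks inherit these properties.

Given a proper coloring, choose $B$, and then $B'$ in the corresponding copy, each with at least $r$ colors. Either $B\cup B'$ has at least $r+1$ colors, or $B$ and $B'$ have the same colors. In the second case $B\cup\{u\}$ has $r+1$ colors. This proves the lemma.

From now on a *path* is a path of $G_r$ whose nodes increase. The next lemma is the familiar argument on arc colorings [4].

LEMMA 2. *Given integers $k\le q$ and $M$, the following holds for $r$ large. If the paths of $G_r$ with $k$ nodes are colored with $M$ colors, there is a path with $q$ nodes all of whose subpaths with $k$ nodes have the same color.*

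PROOF. Call a path homogeneous if its subpaths with $k$ nodes have one color. Suppose that no homogeneous path has $q$ nodes. Add to the color of each path with $k$ nodes the length of the longest homogeneous path ending with it. This gives a coloring with at most $Mq$ colors in which the first $k$ nodes and the last $k$ nodes of any path with $k+1$ nodes are colored differently.

A coloring with this property for $k\ge2$ yields one for $k-1$. Namely, assign to a path with $k-1$ nodes the set of colors of its extensions by one final node. The color of a path with $k$ nodes then belongs to the set assigned to its first $k-1$ nodes, and not to the set assigned to its last $k-1$ nodes.

After $k-1$ such steps one has a proper coloring of $G_r$ with a number of colors independent of $r$. For large $r$ this contradicts Lemma 1.

PROOF OF THEOREM 1. Fix $n$. Take a real, even, nonzero Schwartz function $\psi$ whose Fourier transform $\int e^{-2\pi i\xi t}\psi(t)\,dt$ vanishes for $|\xi|>1/(4n)$. Put

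$$w(t)=\int_t^\infty u\,\psi(u)^2\,du .$$

Then $w$ is a positive even Schwartz function, strictly decreasing on $[0,\infty)$, and its transform vanishes for $|\xi|>1/(2n)$. Normalize it to have integral one.

A product of at most $n$ translates of $w$ has a transform which vanishes at the nonzero integers. By Poisson's formula, $\sum_{i\in\mathbb Z}w(i-s)=1$ for all $s$, and

$$\sum_{i\in\mathbb Z}w(i-s)\,w(i+i_2-s)\cdots w(i+i_n-s)\quad\text{does not depend on }s.\tag{3}$$

For each triple $(n,R,r)$ of positive integers, place the nodes of a copy of $G_r$ on an interval of positive integers, using disjoint intervals for different triples. Use the depth-first order, so that each node is followed at once by all its descendants.

For each path $z=(z_{-R},\dots,z_R)$ in this copy and each $s\in\{0,\frac12\}$, let $P_{z,s}$ give mass $w(i-s)$ to $z_i$ and the remaining mass to the point $0$. Let $\mathfrak D$ be the family of all these measures.

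*Changes of sign.* Measures belonging to different copies require three intervals. Consider then two paths in the same copy, and let $C$ be the intersection of the chains of their last nodes. The point $0$ takes one interval. The parts of the two paths outside $C$ come after $C$ and lie in disjoint intervals, so they take two more. It remains to show that $C$ takes at most six.

By Lemma 1(b), a path in $C$ which avoids the ends of an edge in $C$, and has one node between them, lies entirely between them. Hence three intervals suffice if our two paths are disjoint in $C$.

If they meet, they meet in a single subpath, since there are no cycles. Let $u$ be its first node. Suppose that both paths have nodes before $u$, and let $a<b$ be the two predecessors of $u$. The part of the second path before $u$ then lies between $a$ and $u$. Thus two intervals suffice before the common subpath. By the same argument, two suffice after it in $C$.

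On the common subpath the difference of the masses has the form $w(i-s)-w(i+j-s')$ with $j$ fixed. It has the sign of $|i+j-s'|-|i-s|$, which changes at most once. Nine intervals therefore suffice in all.

*Continuity.* The function $\varphi$ is Lipschitz for the Kolmogorov–Smirnov distance. Its value at the empirical distribution is thus uniformly consistent, and $\varphi\in\Delta$.

Fix $n$, a map $f$ from $\mathbb Z^n$ to a finite set, and $0<\epsilon<w(\frac12)$. Let $\xi_1,\dots,\xi_n$ be independent, with $\Pr[\xi_j=i]=w(i-s)$. Choose $R$ so that, for both values of $s$, the event $\max_j|\xi_j|\le R$ has probability at least $1-\epsilon$.

Color each path $(y_0,\dots,y_{2R})$ by the function

$$(i_1,\dots,i_n)\to f(y_{i_1},\dots,y_{i_n}),\qquad 0\le i_j\le 2R.$$

The number of colors does not depend on $r$. By Lemma 2, some copy of index $(n,R,r)$ contains a homogeneous path $(z_{-R},\dots,z_{3R})$. Let $z$ consist of its first $2R+1$ nodes.

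Suppose that $\max_j|\xi_j|\le R$. By considering the subpath which starts at the index $\min_j\xi_j$, one sees that $f(z_{\xi_1},\dots,z_{\xi_n})$ is a function of the differences $\xi_j-\xi_1$. By (3), the joint law of these differences does not depend on $s$. The laws of $f$ under $P_{z,0}^n$ and $P_{z,1/2}^n$ are therefore within $2\epsilon$ of each other. On the other hand,

$$\varphi(P_{z,0})-\varphi(P_{z,1/2})=w(0)-w(\tfrac12)>0,$$

and this number depends only on $n$. Since $f$ and $\epsilon$ were arbitrary, $\varphi\notin\Delta_n$. The theorem is proved.

REMARK 1. The atoms are not essential. Spread the mass of each integer $x$ uniformly over $[x,x+1)$, and let $\varphi$ be the maximum of the density. Averaging each bounded function on $\mathbb R^n$ over unit cubes reduces this case to the preceding one.

**3. Guessing a distribution from a fixed number of observations.** Throughout this section $\mathfrak D$ is separable for $v$ and has dimension at most $d\ge1$. Fix a dense subset $\mathcal C=\{c_1,c_2,\dots\}$ of $\mathfrak D$. The measure $\mu=\sum2^{-i}c_i$ dominates $\mathfrak D$, and $p$ will denote the density of $P$.

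THEOREM 2. *Let $\mathfrak D$ be separable and of dimension at most $d$, and let $n=32d-1$. For every $\epsilon\in(0,1)$ there is a Markov kernel $G$ from $\mathfrak X^n$ to $\mathcal C$ such that*

$$\int G\big(x,\{c:v(c,P)\le\epsilon\}\big)\,P^n(dx)\ge\gamma\qquad\text{for all }P\in\mathfrak D.\tag{4}$$

*Here $\gamma=\exp(-Ad^2\epsilon^{-4})$ and $A$ is an absolute constant.*

We use two standard facts about a class which shatters no set of $d+1$ points (see [5], Chapters 3 and 4). It has at most $(es/d)^d$ traces on any $s\ge d$ points. If it is countable, the empirical measure $\hat P_m$ of $m$ observations satisfies $E\sup_Y|\hat P_m(Y)-P(Y)|\le A_0(d/m)^{1/2}$, with $A_0$ absolute.

Apply the second fact to the sets $Y_{ab}$ with $a,b\in\mathcal C$. By density, $v(P,Q)$ is the supremum of $|P(Y)-Q(Y)|$ over these sets. Let $T_m$ be the first $c\in\mathcal C$ for which $\sup_Y|\hat P_m(Y)-c(Y)|$ is within $1/m$ of its infimum. This is the estimate of Yatracos [6]. With another absolute constant it satisfies

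$$E\,v(T_m,P)\le A_1(d/m)^{1/2},\qquad P\in\mathfrak D.\tag{5}$$

Now let $P$ be drawn from a prior $\pi$ with finite support in $\mathfrak D$. For a finite set $I$ of indices and $i\notin I$, put

$$\bar p(x_I)=\sum_P\pi(P)\prod_{j\in I}p(x_j),\qquad \bar p(x_i\mid x_I)=\bar p(x_{I\cup\{i\}})/\bar p(x_I).$$

The main step is to show that, among $32d$ or more observations, some one can be predicted from the others up to a bounded factor.

LEMMA 3. *Let $s\ge32d$, and let $X_{-i}$ be the sample $X_1,\dots,X_s$ without $X_i$. For every finite prior and every $K>0$,*

$$\Pr\big[\,p(X_i)>K\,\bar p(X_i\mid X_{-i})\ \text{for all }i\le s\,\big]\le 64s/K.\tag{6}$$

PROOF. Let $B$ be the event in (6), and suppose that its probability $b$ is positive. Write $\Pr_B$ and $E_B$ for probability and expectation conditional on $B$.

Order the support of $\pi$. If $Q$ precedes $P$, let $H(Q,P)=Y_{QP}$ and let $H(P,Q)$ be its complement. Let $H(P,P)=\mathfrak X$. Then $H(Q,P)\cup H(P,Q)=\mathfrak X$. By (2), $q\ge p$ almost everywhere on $H(Q,P)$.

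Draw $(P,X)$ from $\Pr_B$. Independently, choose $I$ uniformly among the subsets of $\{1,\dots,s\}$. Then make a fresh draw $Q$ from the conditional law of $P$ given $X_I$ under $\Pr_B$. Put

$$R=\{i\le s:X_i\in H(Q,P)\}.$$

We shall see that $R$ contains about half of $I$ and usually nothing else.

Fix $I$. Given $X_I$, the variables $P$ and $Q$ are exchangeable. Hence

$$\Pr\nolimits_B[i\in R]\ge\tfrac12,\qquad i\in I.\tag{7}$$

If $i\notin I$ and $i\in R$, then $q(X_i)\ge p(X_i)>K\bar p(X_i\mid X_{-i})$ almost surely. Let $\tilde q(\cdot\mid X_I)$ be the average of the density $q$ over the draw of $Q$. It is a probability density which depends only on $X_{-i}$. By Markov's inequality,

$$\Pr\nolimits_B[i\in R]\le\frac1K\,E_B\frac{\tilde q(X_i\mid X_I)}{\bar p(X_i\mid X_{-i})}\le\frac1{Kb}\,E\,\frac{\tilde q(X_i\mid X_I)}{\bar p(X_i\mid X_{-i})}\le\frac1{Kb}.\tag{8}$$

The last inequality holds because, before conditioning on $B$, the density of $X_i$ given $X_{-i}$ is $\bar p(\cdot\mid X_{-i})$.

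Let $\rho=|R|$ if $R\subset I$, and $\rho=0$ otherwise. Averaging (7) and (8) over $I$ gives

$$E_B\,\rho\ge\frac s4-\frac{s^2}{Kb}.\tag{9}$$

For given $X$, the set $R$ belongs to a list of at most $2(es/d)^d+1$ traces. A fixed trace $R_0$ is contained in $I$ with probability $2^{-|R_0|}$. Therefore

$$E_B\,2^\rho\le2(es/d)^d+2\le2(32e)^{s/32}+2\le176^{s/32}\le2^{15s/64}.$$

Here we used that $(et)^{1/t}$ decreases for $t\ge1$, and that $32e<87$. By Jensen's inequality, $E_B\,\rho\le15s/64$. Comparison with (9) gives $b\le64s/K$, which proves the lemma.

PROOF OF THEOREM 2. It is enough to obtain (4) with $3\epsilon$ in place of $\epsilon$. By (5) there is an $m\ge32d$, of order $d/\epsilon^2$, such that $v(T_m,P)\le\epsilon$ with probability at least $\frac34$ for every $P$. Put $K=256m2^m$ and $\gamma_0=2^{-m-1}K^{-m}$.

Consider first a finite prior, and let $L(I)=\prod_{i\in I}p(X_i)/\bar p(X_I)$. Apply Lemma 3 to every subset of $\{1,\dots,m\}$ with more than $n$ elements. Outside an event of probability at most $\frac14$, each such subset $I$ contains an $i$ with $L(I)\le K\,L(I\setminus\{i\})$. Removing indices one at a time from $\{1,\dots,m\}$, we reach a set $I$ of $n$ elements for which

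$$\prod_{i\le m,\ i\notin I}p(X_i)\le K^m\,\bar p(X_1,\dots,X_m)/\bar p(X_I).\tag{10}$$

Hence there is a fixed set $I$ of $n$ elements such that (10) and $v(T_m,P)\le\epsilon$ hold together with probability at least $2^{-m-1}$.

Put the $n$ actual observations in the positions $I$. Fill the other positions with a draw from the density $\bar p(x_1,\dots,x_m)/\bar p(x_I)$, and apply $T_m$. By (10), the result is within $\epsilon$ of $P$ with probability at least $\gamma_0$, on the average over the prior.

It remains to remove the prior. Let $i(P)$ be the first index with $v(c_i,P)\le\epsilon$. Let $F(P)$ be the finite set of indices $i\le i(P)$ with $v(c_i,P)\le3\epsilon$. Replace the guess just constructed by the first $c_i$ within $2\epsilon$ of it. If the guess was within $\epsilon$ of $P$, then $i\in F(P)$.

The sequences $g=(g_i)$ in $L^\infty(\mu^n)$ with $g_i\ge0$ and $\sum g_i\le1$ form a convex set, which is compact for the product of the weak-star topologies. Since $F(P)$ is finite, the functions

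$$W_P(g)=\sum_{i\in F(P)}\int g_i\,dP^n$$

are continuous and affine on this set. We have shown that every finite average of them reaches the value $\gamma_0$.

By the separating hyperplane theorem, any finite number of the inequalities $W_P(g)\ge\gamma_0$ can be satisfied together. By compactness, all of them can. Choose versions of the $g_i$ with sum at most one everywhere, and give the missing mass to $c_1$. This defines $G$. Since $\log(1/\gamma_0)$ is of order $m^2$, the theorem follows.

COROLLARY 1. *Under the assumptions of Theorem 2, for each $\epsilon\in(0,1)$ there are measurable maps $g_1,\dots,g_N$ from $\mathfrak X^n$ to $\mathcal C$, with $N$ depending only on $d$ and $\epsilon$, such that*

$$P^n\big[\min_jv(g_j,P)\le5\epsilon\big]\ge1/N\qquad\text{for all }P\in\mathfrak D.$$

PROOF. Given $x$, run through the points of $\mathcal C$ whose balls of radius $2\epsilon$ have mass at least $\gamma/2$ for $G(x,\cdot)$. Keep each one which is farther than $4\epsilon$ from those already kept. At most $2/\gamma$ points are kept.

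By (4), with probability at least $\gamma/2$ the ball of radius $\epsilon$ about $P$ has mass at least $\gamma/2$. In that case a point which was kept lies within $5\epsilon$ of $P$. Take $N=\lceil2/\gamma\rceil$, and complete short lists with $c_1$.

REMARK 2. Consequently a large enough sample contains, with probability as near to one as desired, $32d-1$ points which describe $P$ within $5\epsilon$ when supplemented by $O(d^2\epsilon^{-4})$ bits. The size of that sample depends on $\epsilon$, but the number of points retained does not.

**4. Estimates of bounded degree.**

THEOREM 3. *Let $\mathfrak D$ be separable for $v$ and of dimension at most $d\ge1$. Every function in $\Delta(\mathfrak N)$, and hence every function in $\Delta$, is uniformly estimable by randomized estimates of degree $64d$.*

PROOF. The guesses of Theorem 2 will be rounded at random, so that the good ones tend to coincide. They will then be labelled at random, so that the good value tends to have a label to itself.

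Let $\varphi\in\Delta(\mathfrak N)$ and $0<\eta<1$. Choose $\Lambda\ge1$ such that $|\varphi(P)-\varphi(Q)|\le\eta+\Lambda v(P,Q)$ for all $P,Q$. Put $\epsilon=\eta/(9\Lambda)$.

*Rounding.* Choose $m$ so that the right side of (5) is at most $\epsilon/2$. For $Q\in\mathfrak D$ and $c\in\mathcal C$, let

$$\lambda_Q(c)=Q^m[T_m=c]\,\big(1-v(c,Q)/\epsilon\big)^+.$$

Then $\sum_c\lambda_Q(c)\ge\frac12$, and $\sum_c|\lambda_Q(c)-\lambda_{Q'}(c)|\le(2m+\epsilon^{-1})\,v(Q,Q')$.

Take independent standard exponential variables $e_c$. Let $h(Q)$ be the point $c$ which minimizes $e_c/\lambda_Q(c)$. For each $Q$ it exists almost surely, and $v(h(Q),Q)\le\epsilon$.

Let $\lambda^-$ and $\lambda^+$ be the pointwise minimum and maximum of $\lambda_Q$ and $\lambda_{Q'}$. If $e_c/\lambda^-(c)<e_b/\lambda^+(b)$ for all $b\ne c$, then $h(Q)=h(Q')=c$. This event has probability at least $\lambda^-(c)/\sum_b\lambda^+(b)$. Summing over $c$ gives

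$$\Pr[h(Q)\ne h(Q')]\le\kappa\,v(Q,Q'),\qquad \kappa=2(2m+\epsilon^{-1}).\tag{11}$$

Take $n$, $G$ and $\gamma$ from Theorem 2, with accuracy $\eta/\kappa$. Let $P$ be the true distribution and put $c=h(P)$. For given $h$, let $\nu$ be the law of the image under $h$ of the guess made by $G$.

By (11) and Markov's inequality, the following holds with probability at least $1-2\eta$: at least half of the mass of the guesses within $\eta/\kappa$ of $P$ is sent to $c$. In that case

$$\nu\{c\}\ge\gamma/2.\tag{12}$$

*Labels.* Independently of $h$, give the points $a\in\mathcal C$ independent labels $\chi(a)$, uniform on $\{1,\dots,M\}$, where $M\ge2/(\eta\epsilon\gamma)$. With probability at least $1-\eta$,

$$\nu\{a\ne c:\chi(a)=\chi(c)\}\le\epsilon\gamma/2.\tag{13}$$

*The estimate.* From a block of $64d\ge2n+1$ observations, form two independent rounded guesses $a$ and $b$, and keep one further observation $y$. For labels $i$ and $j$, consider the variables

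$$1[\chi(a)=i],\qquad 1[\chi(a)=i]\,\varphi(a),\qquad 1[\chi(a)=i,\chi(b)=j]\,\big(a(Y_{ab})-1_{Y_{ab}}(y)\big).$$

Integrating out the draws from $G$ turns them into $M^2+2M$ functions of the block, bounded by one. For given $h$ and $\chi$, call their expectations $u_i$, $z_i$ and $t_{ij}$.

Round these functions to a fine grid and average over many blocks. For any $\tau>0$, this gives statistics $\hat u_i,\hat z_i,\hat t_{ij}$ of the form (1) which are all within $\tau$ of $u_i,z_i,t_{ij}$ with probability at least $1-\eta$. The grid and the number of blocks depend only on $M$, $\tau$ and $\eta$.

Call $i$ *heavy* if $\hat u_i\ge\gamma/4$. Choose a heavy $i$ which minimizes the maximum of $\hat t_{ij}/(\hat u_i\hat u_j)$ over heavy $j$, and put $T=\hat z_i/\hat u_i$. If no label is heavy, put $T=0$.

*Its error.* Suppose that (12) and (13) hold and that the averages are within $\tau$ of their targets. Let $i_0=\chi(c)$. If $\tau$ is small enough in terms of $\gamma$ and $\epsilon$, then $i_0$ is heavy. Moreover, for heavy labels the two ratios above are within $\epsilon$ of $D_{ij}=t_{ij}/(u_iu_j)$ and of $z_i/u_i$.

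Let $\nu_i$ be $\nu$ conditioned on the label $i$. Then $z_i/u_i=\int\varphi\,d\nu_i$, and $D_{ij}$ is the mean of $a(Y_{ab})-P(Y_{ab})$ under $\nu_i\times\nu_j$. By (12) and (13), $\nu_{i_0}\{c\}\ge1-\epsilon$. Since $v(c,P)\le\epsilon$, relation (2) gives

$$D_{i_0j}\le2\epsilon,\qquad D_{ii_0}\ge\int v(a,c)\,\nu_i(da)-3\epsilon .$$

By the first inequality, the chosen label $i$ satisfies $D_{ii_0}\le4\epsilon$. By the second, $\int v(a,P)\,\nu_i(da)\le8\epsilon$. Thus

$$|T-\varphi(P)|\le\epsilon+\eta+8\Lambda\epsilon\le2\eta$$

with probability at least $1-4\eta$, for every $P\in\mathfrak D$. This proves the theorem.

REMARK 3. Let $\mathfrak F$ be any collection of subsets of $\mathfrak D$. By [1], a function into $[0,1]$ which is consistently estimable, uniformly on each member of $\mathfrak F$, is a limit in the same sense of functions in $\Delta$. For families as in Theorem 3, randomized estimates of degree $64d$ therefore suffice for this kind of consistency as well.

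REMARK 4. The proof uses the data only through approximate values of finitely many means. Each block may therefore report a single noisy bit, with probability as close to $\frac12$ as one wishes. In particular, the conclusion persists under local differential privacy with public randomness, if each respondent holds $64d$ observations.

The degree in Theorem 3 cannot be lowered by more than a constant factor.

PROPOSITION 1. *For each $d\ge2$ there are a countable family of dimension at most $d$ and a function in $\Delta$ which is not uniformly estimable by randomized estimates of degree $d-1$.*

PROOF. For $a\in\mathbb N^d$, let $P_a$ be uniform on the points $(j,a_j)$, $j\le d$. In (2) one may take for $Y_{PQ}$ the support of $P$, so the dimension is at most $d$. Every function into $[0,1]$ belongs to $\Delta$, because $P_a$ is known once its $d$ atoms have appeared.

Fix $r$ and a set $V$ of $N$ integers, and restrict $a$ to $V^d$. Consider the statistics (1) of degree $d-1$ with values in $\{0,1\}$, with $r$ blocks and $r$ possible values of $f$. On this subfamily there are at most $r^{(dN)^{d-1}}2^{r^r}$ of them.

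Choose the values $\varphi(P_a)\in\{0,1\}$ by independent fair tosses. By Hoeffding's inequality, a given statistic has average error probability at most $\frac14$ over $V^d$ with chance at most $\exp(-N^d/8)$. For large $N$, some choice of $\varphi$ therefore makes the average error exceed $\frac14$ for all these statistics, and hence for all their mixtures. Doing this for every $r$, on disjoint sets $V$, proves the proposition.

For families generated by the affine group no randomization is needed.

PROPOSITION 2. *Let $\mathfrak D$ consist of the images, under the invertible affine maps, of a distribution $P_0$ with a Lebesgue density on $\mathbb R^k$. Then $\Delta(\mathfrak N)=\Delta=\Delta_{k+1}$. For the family of nonsingular normal laws, $\Delta_k\ne\Delta$.*

PROOF. Let $n=k+1$. Identify the affinely independent $n$-tuples with the affine group, and put $\nu=P_0^n$, so that $(gP_0)^n=g\nu$.

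Let $\varphi\in\Delta(\mathfrak N)$ and $0<\epsilon<\frac15$. Choose a compact set $C$ with $\nu(C)\ge1-\epsilon$. Choose a compact symmetric neighborhood $V$ of the identity such that $v(g\nu,\nu)\le\epsilon$ for $g\in V^2$. Take a maximal set of points $a$ for which the sets $aV$ are disjoint. Every $g\nu$ is within $\epsilon$ of some $a\nu$.

By comparison of Haar measures, each $aC$ meets a bounded number of the sets $bC$. The points $a$ can therefore be given finitely many colors in such a way that

(a) no $bC$ meets two sets $aC$ of the same color;

(b) $\varphi(aP_0)$ varies by at most $\epsilon$ within a color.

Let $S_i$ be the union of the sets $aC$ of color $i$. Let $Y_{ab}$ satisfy (2) for $a\nu$ and $b\nu$. Define $f_{ij}=1_{Y_{ab}}-a\nu(Y_{ab})$ on $aC\cap bC$ when $a$ and $b$ have colors $i$ and $j$, and $f_{ij}=0$ elsewhere.

Suppose that the means of all the $1_{S_i}$ and $f_{ij}$ under $P^n$ and $Q^n$ differ by at most $\epsilon$. Let $P^n$ and $Q^n$ be within $\epsilon$ of $a\nu$ and $b\nu$, of colors $i$ and $j$. Then $Q^n(S_i)\ge1-3\epsilon$ and $Q^n(bC)\ge1-2\epsilon$. By (a), there is an $a'$ of color $i$ with $Q^n(a'C\cap bC)\ge1-5\epsilon$. Likewise $P^n(aC\cap b'C)\ge1-5\epsilon$ for some $b'$ of color $j$. Hence

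$$\Big|\int f_{ij}\,dP^n\Big|\le11\epsilon,\qquad\Big|\int f_{ij}\,dQ^n+v(a'\nu,b\nu)\Big|\le11\epsilon .$$

It follows that $v(a'P_0,Q)\le24\epsilon$. Since also $v(aP_0,P)\le\epsilon$, property (b) bounds $|\varphi(P)-\varphi(Q)|$ by a quantity which tends to zero with $\epsilon$. Thus $\varphi\in\Delta_n$.

For normal laws with covariance $\Sigma$, let $\varphi=\cos^2(\log\det\Sigma)$. If $v(P_j,Q_j)\to0$, the ratio of the determinants tends to one, as is seen by reducing $P_j$ to the standard law. Hence $\varphi\in\Delta(\mathfrak N)$.

Let $(U,W)$ be standard normal in $\mathbb R^{k-1}\times\mathbb R$. For $\beta\in[0,1]^k$, let $P_{\beta,\sigma}$ be the law of $(U,\ \beta\cdot(1,U)+\sigma W)$. Its covariance has determinant $\sigma^2$.

For almost all $U_1,\dots,U_k$, the linear map $\beta\to(\beta\cdot(1,U_j))_{j\le k}$ is invertible. Translation is continuous in $L^1$ on bounded sets. Therefore, for each bounded Borel $f$, the function $\beta\to\int f\,dP_{\beta,\sigma}^k$ converges in $L^1$ as $\sigma\to0$. Given finitely many $f$, one can thus find $\beta$ and two small values of $\sigma$ at which all the means are nearly equal, while $\varphi$ takes the values $0$ and $1$. Hence $\varphi\notin\Delta_k$, and the proof is complete.

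We have not determined the best constants in Theorems 1, 2 and 3. Nor do we know whether separability can be dropped in Theorem 3.

**5. Historical note.** Le Cam and Schwartz [1] proved that $\Delta=\Delta_1$ on relatively compact families, and that $\Delta=\Delta(\mathfrak N)$ under the condition of [2]. They used the largest atom to show that uniform continuity for the Kolmogorov–Smirnov distance does not imply membership in $\Delta_1$, and they expected the same failure for every $\Delta_n$. Theorem 1 establishes this with their function, on a single family with a bounded number of changes of sign.

Later criteria for consistency, such as those of Dembo and Peres [7] and of Boeken, Skapinakis, Genin and Mooij [8], are stated in the weak topology and do not bound the degree by a dimension. Feldman and Ghazi [9] separated statistical queries on $n$ observations from queries on $n+1$, using classes whose dimension grows with $n$.

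The description of a distribution by sample points and bits is due to Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan [10], who constructed such descriptions for normal laws and their mixtures. Ben-David, Bie, Canonne, Kamath and Singhal [11] related it to private estimation with some public observations. For a general family whose Yatracos class has dimension $d$, their method uses a number of public observations of order $d\epsilon^{-1}\log\epsilon^{-1}$. This is the closest earlier bound known to us. Corollary 1 makes the number of retained points linear in $d$ and independent of $\epsilon$, at the cost of selecting them from a much larger sample.

The compression theorem of Moran and Yehudayoff [12] concerns labelled samples and retains a number of points exponential in the dimension. The recent theorem [13] that learnable families are privately learnable allows the procedure to see the whole sample.

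Several devices used above are borrowed. Lemmas 1 and 2 come from [3] and [4]. Ackerman, Keszegh and Pálvölgyi [14] showed that set systems with few alternations can have large chromatic number. The failure of correlations of a given order to determine a band-limited function is studied by Jaming and Kolountzakis [15]. The coupling in (11) is the correlated sampling of Kleinberg and Tardos [16]. The selection of a label in Theorem 3 adapts the Scheffé comparison of [5].
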